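\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\top}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sp}[1]{\|#1\|_{(p)}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\Range}{Range}

\title{A sharp worst-case threshold for orthogonalization\\ via subspace embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sketched orthogonalization replaces a full rank matrix $A\in\R^{m\times n}$ by $AX$, where $X$ is computed from an $\varepsilon$-subspace embedding $S$ and the sketch $SA$. Randomized QR and the nearest $S^\T S$-orthogonal matrix $P$ of Palitta and Simoncini are examples. Their output is close to an orthogonal matrix, but that matrix depends on $S$. We ask how well a sketch can reproduce an orthonormal basis that depends on $A$ alone, when both the basis and $X$ may be chosen by arbitrary measurable, possibly randomized, rules.

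Let $m\ge2n$, let $\kappa$ bound the condition number of $A$, and put $\ell=\min\{n,\log\kappa\}$. We prove that the least 2-norm error, in the worst case over matrices and embeddings, is
$$(1+o(1))\,\sin\min\Big\{\frac{\varepsilon\log\ell}{\pi},\frac\pi2\Big\}\qquad\text{as }\ell\to\infty,$$
uniformly in $\varepsilon$. A multiple of $P$ attains this value. For $\varepsilon\log\ell\ge\pi^2/2$, no method is asymptotically better in the worst case than returning zero. As a consequence, every rule for factoring positive definite matrices as $M=C^\T C$ has worst-case relative condition number at least $(1/\pi-o(1))\log n$ in the 2-norm, which is the value for the Cholesky factor. In each Schatten $p$-norm with $1<p<\infty$, the Cholesky factor has the best possible dimension-free constant.
\end{abstract}

\section{Introduction}

Our starting point is the paper \cite{PS}, in which Palitta and Simoncini apply sketching to the problem
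\begin{equation}\label{eq:nearest}
\min_{Q^\T Q=I}\|A-Q\|_*,\qquad *=2,F .
\end{equation}
If $A\in\R^{m\times n}$ has rank $n$, then \eqref{eq:nearest} is solved by the polar factor $T=A(A^\T A)^{-1/2}$; see \cite{BB,FH}. In \cite{PS} the Euclidean inner product is replaced by the one induced by $S^\T S$, and the $S^\T S$-SVD $A=W\Theta V^\T$ is used to show that the new problem is solved by
$$P=WV^\T=A\,(A^\T S^\T SA)^{-1/2}.$$
Like much of the theory of sketching, that analysis uses a single property of $S$, namely
\begin{equation}\label{eq:emb}
(1-\varepsilon)\|v\|^2\le\|Sv\|^2\le(1+\varepsilon)\|v\|^2\qquad\text{for all }v\in\Range(A).
\end{equation}

Under \eqref{eq:emb}, the matrix $P$ lies within $\varepsilon/(1-\varepsilon)$ of an orthogonal matrix in the 2-norm \cite{PS}. So does the factor computed by randomized QR algorithms \cite{BG,RT}. However, the nearby orthogonal matrix changes with $S$. This is harmless when any well conditioned basis will do, as in preconditioning \cite{BMM,RT}. It matters when the matrix itself is the answer, as in \eqref{eq:nearest} or in the computations on the Stiefel manifold envisaged in \cite{PS}, and whenever two runs with different sketches have to agree. We therefore ask whether \emph{some} orthonormal basis, determined by $A$ alone, can be reproduced to accuracy $O(\varepsilon)$ from every sketch that satisfies \eqref{eq:emb}.

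For the two classical bases, relative perturbation theory is the relevant tool. In the Frobenius norm, the polar factor obeys bounds free of the dimension and of the condition number \cite{Li}. In the 2-norm, a factor of order $\log n$ appears both for the Cholesky factor \cite{DOV,EM} and for the square root \cite{Mathias97}. It comes from the norm of triangular truncation \cite{Kahan,KP,Mathias93}. These results concern two specific formulas, whereas for each $A$ there is a whole orthogonal group of bases to choose from. Moreover, the logarithm can always be removed locally: near a given Gram matrix $M_0$, the factorization $M=C^\T C$ with
\begin{equation}\label{eq:local}
C=(M_0^{-1/2}MM_0^{-1/2})^{1/2}M_0^{1/2}
\end{equation}
has relative sensitivity close to $1/2$. Hence no single bad example can exclude a better method, for instance one that uses pivoting, blocking or random rotations. We know of no earlier 2-norm lower bound that grows with $n$ and covers all methods.

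We determine the optimal worst-case error, including its leading constant (Theorem~\ref{th:main}). For $m\ge2n$, condition number at most $\kappa$ and large $\ell=\min\{n,\log\kappa\}$, it is governed by the angle $\varepsilon\log\ell/\pi$. While this angle is at most $\pi/2$, the matrix $P$ is asymptotically the best $S^\T S$-orthogonal output, even against methods that choose their own target basis. From $\pi/2$ on, \eqref{eq:emb} guarantees asymptotically nothing about any target. It also follows that the logarithm in the perturbation theory of the Cholesky factor is shared by every factorization $M=C^\T C$ (Theorem~\ref{th:fact}).

The upper bound integrates first order estimates of a known type, and the main contribution is the lower bound. It rests on a rigidity property: on average over a large set of block triangular matrices, every rule for choosing a basis responds to a triangular perturbation as Gram--Schmidt does, up to a diagonal factor. Averaging over a triangular group is familiar from minimax covariance estimation \cite{JS}, where the target is prescribed, and averaging of nonlinear maps is familiar from Banach space theory \cite{Lin}. Here the target is free, and we need one more ingredient. Translations of an off-diagonal block commute, while the rotations that a better rule would have to produce do not.

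The paper is organized as follows. Section~\ref{sec:model} defines the problem and states the main theorem. Section~\ref{sec:upper} bounds the distance between $P$ and $T$. The rigidity property is proved in section~\ref{sec:rigid} and turned into the lower bound in section~\ref{sec:lower}. Section~\ref{sec:fact} treats factorizations of positive definite matrices, and section~\ref{sec:concl} concludes.

\medskip
\noindent{\it Notation.} Matrices are real unless stated otherwise, and logarithms are natural. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\Sp{\cdot}$ for the spectral, Frobenius and Schatten $p$-norms, and $\kappa_2(A)$ for the spectral condition number. The matrix $\off(\Phi)$ is $\Phi$ with its diagonal set to zero, and $|\B|$ is the Lebesgue measure of a set $\B$. As in \cite{PS}, a tall matrix with orthonormal columns is called orthogonal, and $Q$ is $S^\T S$-orthogonal if $SQ$ is orthogonal. Constants in $O(\cdot)$ are absolute unless we say otherwise. Arithmetic is exact.

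\section{Subspace embeddings and sketched orthogonalization}\label{sec:model}

Fix $m\ge n$, $\varepsilon\in(0,1)$ and $\kappa\in[1,\infty]$. A pair $(A,S)$ is \emph{admissible} if $A\in\R^{m\times n}$ has rank $n$, $\kappa_2(A)\le\kappa$, and $S$ satisfies \eqref{eq:emb}. The number of rows of $S$ is not restricted.

\begin{definition}\label{def:proc}
A \emph{sketched orthogonalization} consists of two measurable maps. The first assigns to $A$ an orthogonal matrix $Q(A)\in\R^{m\times n}$ with the same range as $A$. The second assigns to $(S,SA)$ a matrix $X(S,SA)\in\R^{n\times n}$. Both may depend, jointly measurably, on a common random seed $\omega$. The \emph{error} is
$$\sup_{(A,S)\text{ admissible}}\Big(\E_\omega\|A\,X(S,SA)-Q(A)\|_2^2\Big)^{1/2}.$$
Let $\mathcal E$ be the infimum of the error over all sketched orthogonalizations. Let $\mathcal E^\circ$ be the infimum over those whose output $A\,X(S,SA)$ is always $S^\T S$-orthogonal.
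\end{definition}

The maps need not be continuous, equivariant or efficiently computable. The choice $X=0$ shows that $\mathcal E\le1$.

\begin{theorem}\label{th:main}
There are absolute constants $c$ and $\ell_0$ with the following property. Let $m\ge2n$, $\varepsilon\in(0,1)$ and $\ell=\min\{n,\log\kappa\}\ge\ell_0$, and put
$$\vartheta=\min\Big\{\frac{\varepsilon\log\ell}{\pi},\frac\pi2\Big\},\qquad r=c\,\frac{\log\log\ell}{\log\ell}.$$
\begin{enumerate}
\item[(i)] It holds that $(1-r)\sin\vartheta\le\mathcal E\le(1+r)\sin\vartheta$. The upper bound is met by the target $T$ and a scalar multiple of $P$.
\item[(ii)] It holds that $\mathcal E^\circ\ge(1-r)\,2\sin(\vartheta/2)$. If $\varepsilon\log\ell\le\pi^2/2$, then every admissible pair satisfies $\|P-T\|_2\le(1+r)\,2\sin(\vartheta/2)$.
\end{enumerate}
\end{theorem}

Thus an accuracy $\delta<1$ can be deduced from \eqref{eq:emb} only if $\varepsilon\le(\pi+o(1))\arcsin(\delta)/\log\ell$. Part (ii) can also be read without a target. Given any method with $S^\T S$-orthogonal output, let $Q(A)$ be its output for $S=I$. Past the threshold, two runs with the same $A$, the same seed and two valid sketches can differ by $\sqrt2-o(1)$.

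\begin{remark}
Theorem~\ref{th:main} describes what the embedding property can guarantee. It does not say that a specific random sketch, such as a Gaussian one, is likely to be a worst case. The statement is asymptotic, and we have not tried to make $c$ or $\ell_0$ small.
\end{remark}

\section{The distance between the two nearest matrices}\label{sec:upper}

Part (i) of the next lemma is Kahan's inequality \cite{Kahan} with the known leading constant; see \cite{Mathias93}. We include a proof because the same computation gives part (ii).

\begin{lemma}\label{lem:kahan}
Let $Z\in\R^{n\times n}$. The inequality $\|Z-Z^\T\|_2\le\frac2\pi(\log\Lambda+3)\|Z+Z^\T\|_2$ holds
\begin{enumerate}
\item[(i)] with $\Lambda=n$, if $Z$ has real eigenvalues;
\item[(ii)] with any $\Lambda\ge1$, if $Z=YH^{-1}$ where $Y$ is symmetric, $H$ is symmetric positive definite, and $\log\kappa_2(H)\le\Lambda+1$.
\end{enumerate}
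\end{lemma}

\begin{proof}
Put $E=Z+Z^\T$. Let $u_1,\dots,u_n$ lie in an interval of length $w$, which we may center at zero, and let $\Gamma=\diag(e^{\mathrm itu_j})$ for $t>0$. The matrix with entries $\sin(t(u_i-u_j))E_{ij}$ equals $(\Gamma E\Gamma^*-\Gamma^*E\Gamma)/(2\mathrm i)$. Since $\|\Gamma-\Gamma^*\|_2\le tw$, its norm is at most $\min\{1,tw\}\|E\|_2$.

In case (i), the real Schur form lets us assume that $Z$ is upper triangular. Then $(Z-Z^\T)_{ij}=\operatorname{sign}(j-i)E_{ij}$. For integers $h$ we have $\operatorname{sign}(h)=\frac1\pi\int_0^\pi\sin(th)\cot(t/2)\,dt$. The claim follows from
$$\frac1\pi\int_0^\pi\min\{1,tn\}\,\frac2t\,dt=\frac2\pi\big(1+\log(\pi n)\big).$$

In case (ii), we may assume that $H=\diag(e^{u_j})$ and take $w=\Lambda+1$. Then $(Z-Z^\T)_{ij}=\tanh((u_i-u_j)/2)E_{ij}$, and $\tanh(u/2)=\int_0^\infty2\sin(tu)/\sinh(\pi t)\,dt$. Finally,
$$\int_0^\infty\frac{2\min\{1,tw\}}{\sinh(\pi t)}\,dt\le\frac2\pi\Big(1+\log\coth\frac{\pi}{2w}\Big)\le\frac2\pi\big(1+\log(1+w)\big),$$
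and $1+w\le3\Lambda$.
\end{proof}

Let $M_t=C_t^\T C_t$ be a differentiable path of factorizations of positive definite matrices. We shall use the matrices
\begin{equation}\label{eq:path}
Z_t=\dot C_tC_t^{-1},\quad V_t=C_0C_t^{-1},\qquad\text{for which}\qquad Z_t+Z_t^\T=C_t^{-\T}\dot M_tC_t^{-1},\quad \dot V_t=-V_tZ_t .
\end{equation}
For the path $M_t=(1-t)A^\T A+tA^\T S^\T SA$, property \eqref{eq:emb} gives
\begin{equation}\label{eq:length}
\int_0^1\|Z_t+Z_t^\T\|_2\,dt\le\int_0^1\frac{\varepsilon\,dt}{1-t\varepsilon}=\log\frac1{1-\varepsilon}=:\eta .
\end{equation}

\begin{proposition}\label{prop:upper}
Let $(A,S)$ be admissible, with $\varepsilon\le1/2$ and $\ell=\min\{n,\log\kappa\}\ge1$. Put $\varphi=\min\{\eta(\log\ell+3)/\pi,\pi\}$ and $\psi=\min\{\varphi,\pi/2\}$. Then
$$\|P-T\|_2\le2\sin(\varphi/2)+\varepsilon,\qquad\|(\cos\psi)P-T\|_2\le\sin\psi+\varepsilon .$$
\end{proposition}

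\begin{proof}
Take $C_t=M_t^{1/2}$ on the path above, so that $P=TV_1$. The matrix $Z_t$ is similar to the symmetric matrix $C_t^{-1/2}\dot C_tC_t^{-1/2}$, and $\kappa_2(C_t)\le\sqrt3\,\kappa$. By Lemma~\ref{lem:kahan} and \eqref{eq:length}, its skew-symmetric part $\Omega_t$ satisfies $\int_0^1\|\Omega_t\|_2\,dt\le\eta(\log\ell+3)/\pi$.

Define orthogonal matrices $U_t$ by $\dot U_t=-U_t\Omega_t$, $U_0=I$. For a unit vector $v$, the curve $U_tv$ moves on the unit sphere with speed at most $\|\Omega_t\|_2$. Hence $v^\T U_1v\ge\cos\varphi$, which gives
$$\|U_1-I\|_2\le2\sin(\varphi/2),\qquad\|(\cos\psi)U_1-I\|_2\le\sin\psi .$$
The derivative of $V_tU_t^\T$ is $-\frac12V_t(Z_t+Z_t^\T)U_t^\T$. Gronwall's inequality and \eqref{eq:length} yield $\|V_1-U_1\|_2\le e^{\eta/2}-1\le\varepsilon$, and both bounds follow.
\end{proof}

Proposition~\ref{prop:upper} implies the upper bounds in Theorem~\ref{th:main}. If $\varepsilon\log\ell>\pi^2/2$, take the multiple $0\cdot P$. Otherwise $\varepsilon=\pi\vartheta/\log\ell$ and $\varphi=(1+O(1/\log\ell))\vartheta$, and it suffices to recall that $\sin\vartheta\ge2\vartheta/\pi$. With Cholesky factors for $C_t$, the same proof covers the randomized QR factorization, with $n$ in place of $\ell$.

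\section{A rigidity property of orthonormal bases}\label{sec:rigid}

We first show that a translate of a matrix-valued function can hardly imitate multiplication by a random orthogonal matrix. The estimate is related to the fact that symmetric contractions of order $d$ have commuting dilations only after scaling by a factor of order $\sqrt d$ \cite{HKMS}. We write $\|f\|^2=\int\|f(z)\|_F^2\,dz$.

\begin{lemma}\label{lem:fourier}
Let $f,h,h_0$ be square integrable functions from a Euclidean space $\mathcal V$ to $\R^{d\times n}$. Let $U$ be a Haar distributed orthogonal matrix of order $d$, let $y(U)\in\mathcal V$ be measurable, and put $h_U(z)=h(z+y(U))$. Then
$$\Big|\,\E\int\tr\big(U^\T h_U(z)f(z)^\T\big)\,dz\,\Big|\le\frac1{\sqrt d}\,\|f\|\,\big(\E\|h_U-h_0\|^2\big)^{1/2}.$$
\end{lemma}

\begin{proof}
Let $\chi_\xi=e^{\mathrm i\langle\xi,y(U)\rangle}$ and $\sigma(\xi)^2=\E|\chi_\xi-\E\chi_\xi|^2$. By Plancherel's theorem and $\E U=0$, the quantity to be bounded is the modulus of
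$$\int\E\Big[(\chi_\xi-\E\chi_\xi)\,\tr\big(U^\T\widehat h(\xi)\widehat f(\xi)^*\big)\Big]d\xi .$$
The entries of $U$ are uncorrelated and have variance $1/d$, so $\E|\tr(U^\T C)|^2=\|C\|_F^2/d$ for every complex matrix $C$. By the Cauchy--Schwarz inequality, the integrand has modulus at most $d^{-1/2}\sigma(\xi)\|\widehat h(\xi)\|_F\|\widehat f(\xi)\|_F$. A second application of that inequality completes the proof, because
$$\int\sigma(\xi)^2\|\widehat h(\xi)\|_F^2\,d\xi=\E\|h_U-\E h_U\|^2\le\E\|h_U-h_0\|^2 .$$
\end{proof}

Next we describe the matrices over which we average. Let $N=qd\ge3$. Let $\mathcal U$ be the group of block upper triangular matrices with $q\times q$ blocks of order $d$ and identity diagonal blocks. We give $\mathcal U$ the Lebesgue measure on the free entries. Left multiplication by an element of $\mathcal U$ is an affine map with unipotent linear part, so it preserves this measure. With $\lambda=1+N^3$, define
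$$\nu(R)=\max_{a\le b}\lambda^{a-b}\|R_{ab}\|_2,\qquad\rho(R)=N^3\log\nu(R),\qquad\B_t=\{R\in\mathcal U:\rho(R)\le t\}.$$

\begin{lemma}\label{lem:sets}
For $g,R\in\mathcal U$ and $t\ge0$,
$$\rho(gR)\le\rho(R)+\|g-I\|_2,\qquad|\B_t|\le e^{t/(2N)}|\B_0| .$$
If $R\in\B_7$, then $\|R\|_2$ and $\|R^{-1}\|_2$ are at most $(3\lambda)^q$.
\end{lemma}

\begin{proof}
From $(gR)_{ab}=R_{ab}+\sum_{a<c\le b}g_{ac}R_{cb}$ we get $\nu(gR)\le\nu(R)(1+\|g-I\|_2/(\lambda-1))$, which gives the first bound. The set $\B_t$ is the dilation of $\B_0$ by $e^{t/N^3}$ in at most $N^2/2$ coordinates, which gives the second. If $R\in\B_7$, then $\|R_{ab}\|_2\le2\lambda^{b-a}$. Back substitution and induction on $b-a$ give $\|(R^{-1})_{ab}\|_2\le(3\lambda)^{b-a}$. It remains to sum over the $q$ block diagonals.
\end{proof}

From now on $D=\diag(U_1,\dots,U_q)$, where the $U_a$ are independent Haar orthogonal matrices of order $d$. For a unit upper triangular $G\in\R^{q\times q}$, put
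$$G^D=D(G\otimes I_d)D^\T\in\mathcal U .$$
The blocks of $G^D$ are $G_{ab}U_aU_b^\T$. For $Z\in\R^{N\times N}$, let $\mathcal T(Z)$ be the $q\times q$ matrix with entries $\tr(Z_{ab})/d$. Since $\mathcal T(Z)\otimes I_d$ is the Haar average of $(I_q\otimes U)^\T Z(I_q\otimes U)$, we have
\begin{equation}\label{eq:ptr}
\Sp{\mathcal T(Z)}\le d^{-1/p}\Sp Z,\qquad1\le p\le\infty .
\end{equation}

In the next statement, $F(R)$ and $F'(R)$ should be thought of as two bases assigned to $R$. Gram--Schmidt assigns the identity to every $R\in\mathcal U$, and it gives $\Phi=I$.

\begin{proposition}\label{prop:rigid}
Let $F,F':\B_7\to\R^{N\times n}$ be measurable, possibly dependent on a seed $\omega$, and of 2-norm at most one. Let $G$ be unit upper triangular with $\|G^{\pm1}-I\|_2\le\min\{\mu,3\}$. Assume that, for every value of $D$,
$$\E_\omega\|F'(G^DR)-F(R)\|_2^2\le\mu^2\qquad\text{whenever }R,\,G^DR\in\B_7 .$$
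Let $R$ be uniform on $\B_0$, with $R$, $D$ and $\omega$ independent, and put
$$\Phi=\E\,\mathcal T\big(D^\T F'(G^DR)\,F(R)^\T D\big).$$
Then $\|\Phi\|_2\le1$ and $\|\off(\Phi)\|_2\le4\mu\lceil\log_2q\rceil/\sqrt d$.
\end{proposition}

\begin{proof}
The first bound follows from \eqref{eq:ptr}. For the second, let $\zeta=\min\{1,\max\{0,4-\rho\}\}$, and extend $\widetilde F=\zeta F$ and $\widetilde F'=\zeta F'$ by zero to all of $\mathcal U$. By Lemma~\ref{lem:sets}, $|\rho(G^DR)-\rho(R)|\le\min\{\mu,3\}$. Hence $\widetilde F'(G^DR)=F'(G^DR)$ for $R\in\B_0$. Moreover, the difference $\widetilde F'(G^DR)-\widetilde F(R)$ vanishes unless both arguments lie in $\B_7$, and in that case the root mean square of its norm is at most $2\mu$. For every $D$ we thus have
\begin{equation}\label{eq:cutoff}
\int_{\mathcal U}\E_\omega\|\widetilde F'(G^DR)-\widetilde F(R)\|_2^2\,dR\le4\mu^2|\B_7| .
\end{equation}

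Cut $\{1,\dots,q\}$ into an initial and a final segment. Let $u,v\in\R^q$ be unit vectors supported on different segments. Let $U$ be a further independent Haar matrix, and obtain $D'$ from $D$ by replacing $U_a$ with $U_aU$ for all $a$ in the segment of $u$. Then $D'$ has the same law as $D$, and
$$D'(u\otimes I_d)=D(u\otimes I_d)U,\qquad D'(v\otimes I_d)=D(v\otimes I_d).$$
Partition $G^{D'}$ and $R$ according to the cut:
$$G^{D'}=\begin{bmatrix}g_1&g_{12}(U)\\0&g_2\end{bmatrix},\qquad R=\begin{bmatrix}R_1&z\\0&R_2\end{bmatrix},\qquad G^{D'}R=\begin{bmatrix}g_1R_1&g_1(z+y(U))\\0&g_2R_2\end{bmatrix},$$
where $y(U)=g_1^{-1}g_{12}(U)R_2$. The blocks $g_1,g_2$ do not depend on $U$, so $U$ enters $G^{D'}R$ only through a translation of $z$. For fixed $\omega,D,R_1,R_2$, define
\begin{gather*}
h(z)=(u\otimes I_d)^\T D^\T\widetilde F'\big(\diag(g_1,g_2)R\big),\qquad h_0(z)=(u\otimes I_d)^\T D^\T\widetilde F(R),\\
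f(z)=(v\otimes I_d)^\T D^\T F(R)\,\mathbf 1_{\B_0}(R).
\end{gather*}
Computing $\Phi$ with $D'$ in place of $D$ gives
$$u^\T\Phi v=\frac1{d\,|\B_0|}\,\E\int\tr\big(U^\T h_U(z)f(z)^\T\big)\,dz\,dR_1\,dR_2 .$$
We apply Lemma~\ref{lem:fourier} in $(U,z)$, and then the Cauchy--Schwarz inequality in $(\omega,D,R_1,R_2)$. All three functions have $d$ rows. Therefore $\E\int\|f\|^2dR_1dR_2\le d|\B_0|$, while \eqref{eq:cutoff} for $D'$ gives $\E\int\|h_U-h_0\|^2dR_1dR_2\le4\mu^2d|\B_7|$. It follows that
$$|u^\T\Phi v|\le\frac{2\mu}{\sqrt d}\Big(\frac{|\B_7|}{|\B_0|}\Big)^{1/2}\le\frac{4\mu}{\sqrt d}.$$

So for every cut, both off-diagonal corners of $\Phi$ have norm at most $4\mu/\sqrt d$. Recursive bisection writes $\off(\Phi)$ as a sum of $\lceil\log_2q\rceil$ block diagonal matrices. Their diagonal blocks have the form $\left[\begin{smallmatrix}0&*\\ *&0\end{smallmatrix}\right]$, where each $*$ is a submatrix of such a corner. Each summand therefore has norm at most $4\mu/\sqrt d$.
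\end{proof}

\section{The lower bound}\label{sec:lower}

We need triangular matrices that barely change lengths, and yet rotate one subspace by the same angle in many different ways. Let $k\ge3$ and $L\ge2$. Let $K\in\R^{k\times k}$ be strictly upper triangular with $K_{ab}=1/(b-a)$ for $a<b$, and let $x=k^{-1/2}(1,\dots,1)^\T\in\R^k$. With $\Pi$ the cyclic shift of order $L$, define
$$J_j=\begin{bmatrix}0&\Pi^j\\-\Pi^{-j}&0\end{bmatrix},\qquad G_j=\exp(\beta K\otimes J_j),\qquad j=1,\dots,L .$$
Each $J_j$ is skew-symmetric with $J_j^2=-I$, and each $G_j$ is unit upper triangular of order $2Lk$.

\begin{lemma}\label{lem:test}
Let $\beta>0$ satisfy $e^{\pi\beta}\le2$ and $\alpha:=\beta\log k\le\pi/2$. Then
\begin{enumerate}
\item[(i)] $\|G_j^{\pm1}\|_2\le e^{\pi\beta/2}$ and $\|G_j^{\pm1}-I\|_2\le3\alpha$;
\item[(ii)] $\|(x^\T\otimes I)G_j-e^{\alpha J_j}(x^\T\otimes I)\|_2\le3\beta$;
\item[(iii)] for $i\ne j$, the matrix $e^{-\alpha J_i}e^{\alpha J_j}-(\cos^2\alpha)I$ has zero diagonal and 2-norm at most $3\sin\alpha$.
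\end{enumerate}
\end{lemma}

\begin{proof}
Put $Y=K\otimes J_j$. Then $Y+Y^\T=(K-K^\T)\otimes J_j$, and $\|K-K^\T\|_2\le\pi$ by Hilbert's inequality. Hence $\|e^{tY}\|_2\le e^{\pi|t|/2}$. Since $\|Y\|_2\le1+\log k\le2\log k$, we also get $\|e^{\pm\beta Y}-I\|_2\le\sqrt2\,\beta\|Y\|_2\le3\alpha$. This proves (i).

Entry $b$ of $\sqrt k\,x^\T K$ is $\sum_{h<b}1/h$, which lies between $\log b$ and $1+\log b$. Therefore
$$\|x^\T K-(\log k)x^\T\|^2\le1+\frac1k\sum_{b=1}^k\log^2\frac kb\le1+\int_0^1\log^2t\,dt=3 .$$
The derivative of $e^{(\beta-t)(\log k)J_j}(x^\T\otimes I)e^{tY}$ with respect to $t$ is
$$e^{(\beta-t)(\log k)J_j}\big((x^\T K-(\log k)x^\T)\otimes J_j\big)e^{tY}.$$
Its norm is at most $\sqrt6$ for $0\le t\le\beta$, which gives (ii).

For (iii), expand using $e^{\alpha J_j}=(\cos\alpha)I+(\sin\alpha)J_j$. The matrices $J_i$, $J_j$ and $J_iJ_j=-\diag(\Pi^{i-j},\Pi^{j-i})$ all have zero diagonal.
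\end{proof}

We now construct $L$ inputs with identical sketches and show that their targets are far apart, whatever rule assigns them.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{th:main}]
Choose
$$L=\lceil\log^2\ell\rceil,\quad d=\lceil\log^6\ell\rceil,\quad k=\Big\lfloor\frac{\ell}{\log^{11}\ell}\Big\rfloor,\quad\beta=\min\Big\{\frac{\log(1+\varepsilon)}\pi,\frac\pi{2\log k}\Big\},$$
and put $q=2Lk$, $N=qd$ and $\alpha=\beta\log k$. For large $\ell$ we have $LN\le\ell\le n$ and $2q\log(3\lambda)\le\ell\le\log\kappa$. Moreover,
\begin{equation}\label{eq:alpha}
\alpha\ge\big(1-O(\log\log\ell/\log\ell)\big)\vartheta .
\end{equation}
This is immediate for $\varepsilon\le\pi^2/(2\log\ell)$, and it follows by monotonicity for larger $\varepsilon$. Consider a sketched orthogonalization with error $\delta$. We may assume that $\delta\le\alpha$, since otherwise \eqref{eq:alpha} already gives both bounds.

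\smallskip
\emph{Step 1: inputs with the same sketch.} Since $m\ge2n$, we can select $L$ groups of $N$ coordinates of $\R^m$ and one group of $n-N$ coordinates, all disjoint. Let $E_j\in\R^{m\times n}$ be the coordinate embedding that sends the first $N$ coordinates to group $j$ and the others to the last group. Define
$$A_j(R)=E_j\diag(R,I_{n-N}),\qquad R\in\B_7 .$$
Write $g_j=G_j^D$. Let $S_D\in\R^{n\times m}$ satisfy $S_DE_j=\diag(g_j,I_{n-N})$ for all $j$, and let it vanish on the unused coordinates. By Lemmas~\ref{lem:sets} and \ref{lem:test}(i), every pair $(A_j(R),S_D)$ is admissible.

The matrix $E_j^\T Q(A_j(R))$ is square and orthogonal. Let $F_j(R)$ consist of its first $N$ rows, so that $F_jF_j^\T=I_N$. For $B\in\mathcal U$, the sketch
$$S_DA_j(g_j^{-1}B)=\diag(B,I_{n-N})=:\overline B$$
does not depend on $j$. Let $H=H(D,B)$ consist of the first $N$ rows of $\overline B\,X(S_D,\overline B)$. If the output is $S^\T S$-orthogonal, then $HH^\T=I_N$. Multiplying the error $AX-Q$ by $S_D$ and keeping the first $N$ rows, we obtain
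\begin{equation}\label{eq:H}
\Big(\E_\omega\|H-g_jF_j(g_j^{-1}B)\|_2^2\Big)^{1/2}\le e^{\pi\beta/2}\delta\qquad\text{whenever }g_j^{-1}B\in\B_7 .
\end{equation}

\smallskip
\emph{Step 2: rigidity.} Fix $i\ne j$ and let $G=G_j^{-1}G_i$. By Lemma~\ref{lem:test}(i), $\|G^{\pm1}\|_2\le2$ and $\|G^{\pm1}-I\|_2\le9\alpha$. Suppose that $R$ and $G^DR$ lie in $\B_7$. Applying \eqref{eq:H} to both indices with $B=g_iR$ gives
$$\Big(\E_\omega\|F_j(G^DR)-F_i(R)\|_2^2\Big)^{1/2}\le2\sqrt2\,\delta+6\alpha\le9\alpha .$$
Proposition~\ref{prop:rigid} thus applies with $F=F_i$, $F'=F_j$ and $\mu=9\alpha$. The resulting matrix $\Phi$ satisfies
\begin{equation}\label{eq:Phi}
\|\Phi\|_2\le1,\qquad\|\off(\Phi)\|_2=O(\alpha/\log^2\ell).
\end{equation}

\smallskip
\emph{Step 3: the targets are spread out.} Let $B$ be uniform on $\B_3$ and independent of $D$ and $\omega$. Then $g_j^{-1}B\in\B_6$ for all $j$. Put $W=x\otimes I_{2Ld}$, and define the random $2Ld\times n$ matrices
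$$Z_0=W^\T D^\T H,\qquad Z_j=(e^{\alpha J_j}\otimes I_d)\,W^\T D^\T F_j(g_j^{-1}B),\quad j=1,\dots,L .$$
We regard them as vectors for the inner product $\langle Z,Z'\rangle=\E\tr(Z^\T Z')/(2Ld)$, with norm $\|\cdot\|$. For $j\ge1$ the rows of $Z_j$ are orthonormal, so $\|Z_j\|=1$. Since $D^\T g_j=(G_j\otimes I_d)D^\T$, the bound \eqref{eq:H} and Lemma~\ref{lem:test}(ii) give
\begin{equation}\label{eq:ball}
\|Z_0-Z_j\|\le e^{\pi\beta/2}\delta+3\beta=:\delta_1 .
\end{equation}

To bound $\|Z_i-Z_j\|^2$ from below for $i\ne j$, we restrict the integral over $B$ to the subset $g_i\B_0$ of $\B_3$ and substitute $B=g_iR$. The integrand is nonnegative and the substitution preserves measure. With $\Phi$ from Step 2, this gives
$$\|Z_i-Z_j\|^2\ge\frac{|\B_0|}{|\B_3|}\,(2-2\tau),\qquad\tau=\frac1{2L}\tr\Big(e^{-\alpha J_i}e^{\alpha J_j}\,(x^\T\otimes I)\,\Phi\,(x\otimes I)\Big).$$
Split $e^{-\alpha J_i}e^{\alpha J_j}$ as in Lemma~\ref{lem:test}(iii). The term $(\cos^2\alpha)I$ contributes at most $\cos^2\alpha$ to $\tau$. The other term has zero diagonal, and $(x^\T\otimes I)\Delta(x\otimes I)$ is diagonal whenever $\Delta$ is, so this term pairs with $\off(\Phi)$ only. Hence
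$$\tau\le\cos^2\alpha+3\sin\alpha\,\|\off(\Phi)\|_2 .$$
By \eqref{eq:Phi} and Lemma~\ref{lem:sets}, $\|Z_i-Z_j\|^2\ge2(1-O(\log^{-2}\ell))\sin^2\alpha$. Let $\overline Z$ be the mean of $Z_1,\dots,Z_L$. Then
\begin{equation}\label{eq:var}
v:=1-\|\overline Z\|^2=\frac1{2L^2}\sum_{i,j=1}^L\|Z_i-Z_j\|^2\ge\big(1-O(\log^{-2}\ell)\big)\sin^2\alpha .
\end{equation}

\smallskip
\emph{Step 4: conclusion.} Averaging the square of \eqref{eq:ball} over $j$ gives $\delta_1^2\ge v+\|Z_0-\overline Z\|^2\ge v$. Since $\beta=\alpha/\log k$, we obtain
$$\delta\ge\big(1-O(1/\log\ell)\big)\sin\alpha .$$
If the output is $S^\T S$-orthogonal, then $\|Z_0\|=1$, and the same average gives
$$\delta_1^2\ge2-2\langle Z_0,\overline Z\rangle\ge2-2\sqrt{1-v}=\frac{2v}{1+\sqrt{1-v}} .$$
By \eqref{eq:var}, $\sqrt{1-v}\le\cos\alpha+O(1/\log\ell)$. As $2\sin^2\alpha/(1+\cos\alpha)=4\sin^2(\alpha/2)$, in this case
$$\delta\ge\big(1-O(1/\log\ell)\big)\,2\sin(\alpha/2).$$
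Both lower bounds now follow from \eqref{eq:alpha}, because the sine is increasing and concave on $[0,\pi/2]$.
\end{proof}

\begin{remark}
The sketches $S_D$ have $n$ rows. Adding zero rows gives the same bounds for any prescribed sketching dimension $s\ge n$. Suppose next that $X$ depends only on $(SA)^\T SA$, as it does for $P$ and for randomized QR. Then $S_D$ can be replaced by $\diag(g_1,\dots,g_L,I)$, which yields the same Gram matrices and satisfies \eqref{eq:emb} on all of $\R^m$. For such methods, assuming only that the embedding is oblivious does not improve the guarantee.
\end{remark}

\section{Factorizations of positive definite matrices}\label{sec:fact}

The preceding results have consequences that do not involve sketching. A \emph{factorization rule} of order $n$ assigns to each symmetric positive definite $M\in\R^{n\times n}$ a square matrix $C(M)$ with $C(M)^\T C(M)=M$. Its relative condition number in the Schatten $p$-norm is
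$$\gamma_p(C)=\sup_M\ \limsup_{M'\to M}\ \frac{\Sp{(C(M')-C(M))\,C(M)^{-1}}}{\Sp{M^{-1/2}(M'-M)M^{-1/2}}}.$$
By \eqref{eq:local}, the inner limit can be made equal to $1/2$ at any one matrix. Let $\tau_p$ be the supremum of $\Sp Y/\Sp{Y+Y^\T}$ over nonzero upper triangular matrices of all orders. Matsaev's theorem states that $\tau_p$ is finite for $1<p<\infty$; see \cite{GK}.

\begin{theorem}\label{th:fact}
\begin{enumerate}
\item[(i)] As $n\to\infty$, every factorization rule of order $n$ satisfies $\gamma_\infty(C)\ge\frac1\pi\log n-O(\log\log n)$. The Cholesky factor and the square root satisfy $\gamma_\infty\le\frac1\pi\log n+2$.
\item[(ii)] Let $1<p<\infty$, and let $C^{(n)}$ be a factorization rule of order $n$ for each $n$. Then $\sup_n\gamma_p(C^{(n)})\ge\tau_p$. Equality holds for the Cholesky factor and for the square root.
\end{enumerate}
\end{theorem}

\begin{proof}
For the two classical rules, the matrix $Z_t$ in \eqref{eq:path} has real eigenvalues, so it is orthogonally similar to an upper triangular matrix. The upper bounds follow from Lemma~\ref{lem:kahan}(i) and from the definition of $\tau_p$.

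Now let $C$ be any rule with $\gamma_p(C)\le\gamma<\infty$. Then $C$ is continuous. Along a smooth compact path $M_t$, the map $C_t=C(M_t)$ has uniformly bounded pointwise Lipschitz constants, so it is Lipschitz. Hence \eqref{eq:path} holds almost everywhere, together with
\begin{equation}\label{eq:gamma}
\Sp{Z_t}\le\gamma\Sp{Z_t+Z_t^\T}.
\end{equation}

For (i), put $Q(A)=A\,C(A^\T A)^{-1}$ and $X=C(A^\T S^\T SA)^{-1}$. By \eqref{eq:length}, \eqref{eq:gamma} and Gronwall's inequality, this sketched orthogonalization has error at most $e^{\gamma\eta}-1$. Apply Theorem~\ref{th:main} with $m=2n$, $\kappa=\infty$ and $\varepsilon=\log^{-2}n$. It gives $\gamma\eta\ge(1-O(\log\log n/\log n))\,\varepsilon\log n/\pi$, and the claim follows because $\eta=\varepsilon+O(\varepsilon^2)$.

For (ii), suppose that $\gamma_p(C^{(n)})\le\gamma<\infty$ for all $n$. Fix a strictly upper triangular $Y\in\R^{q\times q}$. In the rest of the proof, constants may depend on $Y$, $p$ and $\gamma$, but not on $d$ or $t$. Take $n=N=qd$, $C=C^{(n)}$, $G=e^{tY}$ with small $t>0$, and
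$$F(R)=R\,C(R^\T R)^{-1},\qquad\Xi=F(G^DR)F(R)^\T .$$
Both matrices are orthogonal. Consider the path $R_s=(e^{sY})^DR$, $M_s=R_s^\T R_s$, for $0\le s\le t$. Along it,
$$\Sp{Z_s+Z_s^\T}=d^{1/p}\Sp{Y+Y^\T},\qquad F(R_s)=(e^{sY})^DF(R)V_s ,$$
and the second identity shows that $\|V_s\|_2=1+O(t)$. Integrating $\dot V_s=-V_sZ_s$ and using \eqref{eq:gamma}, we find
\begin{equation}\label{eq:Xi}
d^{-1/p}\Sp{\Xi-G^D}\le t\gamma\Sp{Y+Y^\T}+O(t^2).
\end{equation}
Let $\Phi=\E\,\mathcal T(D^\T\Xi D)$, with $R$ uniform on $\B_0$. By \eqref{eq:ptr} and \eqref{eq:Xi},
$$\Sp{\Phi-I-tY}\le t\gamma\Sp{Y+Y^\T}+O(t^2).$$
Proposition~\ref{prop:rigid}, with $F'=F$ and $\mu=3$, shows that $\off(\Phi)\to0$ as $d\to\infty$. The diagonal entries of $I-\Phi$ are nonnegative, and their sum is
$$\frac1{2d}\,\E\|\Xi-I\|_F^2=O(t^{\min\{p,2\}}).$$
Here we used $d^{-1/p}\Sp{\Xi-I}=O(t)$, together with $\|\Xi-I\|_2\le2$ if $p\le2$ and H\"older's inequality if $p>2$. Letting $d\to\infty$, dividing by $t$ and letting $t\to0$, we obtain
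\begin{equation}\label{eq:strict}
\Sp Y\le\gamma\Sp{Y+Y^\T}.
\end{equation}

It remains to allow a nonzero diagonal. Let $Y'$ be upper triangular and $\Sigma=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. The symmetric matrix $(Y'+Y'^\T)\otimes\Sigma$ has zero diagonal, so it equals $Y+Y^\T$ for a strictly upper triangular $Y$. The mean of $Y$ and $(I\otimes\Sigma)Y(I\otimes\Sigma)$ is $Y'\otimes\Sigma$, whence $\Sp{Y'\otimes\Sigma}\le\Sp Y$. Thus \eqref{eq:strict} for $Y$ implies \eqref{eq:strict} for $Y'$, and $\gamma\ge\tau_p$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For $m\ge2n$ and large $\ell=\min\{n,\log\kappa\}$, we have determined how accurately an orthonormal basis can be reproduced from an arbitrary $\varepsilon$-subspace embedding. Up to the threshold $\varepsilon\log\ell=\pi^2/2$, the nearest $S^\T S$-orthogonal matrix is asymptotically optimal among $S^\T S$-orthogonal outputs, and a multiple of it is asymptotically optimal among all outputs of the form $AX$. Beyond the threshold, no choice of basis has an asymptotically nontrivial guarantee. A 2-norm bound of order $\varepsilon$ that is uniform in $n$ and $\kappa$ must therefore use more about $S$ than \eqref{eq:emb}, or more about $A$ than its sketch.

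Two questions remain open. Past the threshold we have shown only that $\mathcal E^\circ\ge\sqrt2-o(1)$, and we do not know its asymptotic value. We also do not know how the optimal error decreases when a limited number of adaptive products with $A$ and $A^\T$ is allowed in addition to the sketch.

\end{document}
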